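# A short convergence proof, with a corrected rate, for the k-means clustering-based CD method for $AX=B$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai, Liang, Li, Zhao and Shen proposed a coordinate descent (CD) method for the least-squares problem of $AX=B$, where $A$ has full column rank and its $p$ columns are divided into $k$ clusters. Their main theorem asserts convergence together with an explicit contraction factor. We show that this factor is incorrect: for every pair $1<k<p$, there is a problem on which it fails for all partitions into $k$ nonempty clusters. We then prove the convergence assertion under the original hypotheses, with a corrected factor that can be attained. The proof is a single chain of inequalities, obtained by replacing each column of $A$ with the column selected from its cluster. The published factor is recovered when $k=1$, when $k=p$, and when the clusters are mutually orthogonal and of equal size.

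**Keywords:** matrix equation; least-squares; k-means clustering; coordinate descent method; counterexample

**Mathematics Subject Classification:** 15A24, 65F10

## 1. Introduction

Let $A\in\mathbb R^{n\times p}$ have full column rank and let $B\in\mathbb R^{n\times q}$. This paper concerns the matrix equation

$$AX=B \tag{1.1}$$

and the associated least-squares (LS) problem

$$\min_{X\in\mathbb R^{p\times q}}\|AX-B\|_F, \tag{1.2}$$

whose unique solution is $X^*=(A^TA)^{-1}A^TB$.

Linear rates for CD methods on LS problems are well established. Leventhal and Lewis [2] treated random selection of a column. Greedy selection was studied by Nutini et al. [3] and, in a randomized form, by Bai and Wu [4]. Li and Zhang [5] analyzed exact minimization over a greedily chosen block. The rule that takes one greedy coordinate from each part of a partition appears in the work of Scherrer et al. [6], and Fang et al. [7] also combined greedy CD with a partition of the variables. For k-means clustering in Kaczmarz and CD methods, see [8, 9].

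Dai et al. [1] introduced the MCCD(k) method for (1.2). It groups the column indices into clusters $S_1,\dots,S_k$, selects one column from each cluster, and minimizes over the selected coordinates. Their main result [1, Theorem 4.1] states that the iterates converge to $X^*$ and satisfy

$$\|A(X^{(t+1)}-X^*)\|_F^2\le\Big(1-\frac{\gamma k}{\delta p}\Big)\|A(X^{(t)}-X^*)\|_F^2, \tag{1.3}$$

where

$$\gamma=\min_{1\le i\le k}\sigma_{\min}^2(A_{S_i}),\qquad \delta=\max_{1\le j\le p}\|A_{(j)}\|_2^2 .$$

**This theorem cannot be proved at its stated strength, because (1.3) is false.** It already fails at every step of a $3\times3$ integer example (Example 1). For each $1<k<p$, it cannot be saved by multiplying $\gamma k/(\delta p)$ by a small positive constant (Theorem 4.2).

The convergence assertion is true, and we give a short proof of it with no additional hypothesis. Theorem 4.1 below provides the contraction factor

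$$1-\frac{\sigma_{\min}^2(A)}{\|\widetilde A_t\|_2^2}\ \le\ 1-\frac{\sigma_{\min}^2(A)}{\delta p},$$

where $\widetilde A_t$ is obtained from $A$ by replacing each column with the column selected from its cluster at step $t$.

The closest arguments that we have seen are those of [1] and [5, Theorem 3.3]. Both start from the Pythagorean identity for the block projection, as we do. They then rewrite the projector using a Moore–Penrose inverse, apply a singular value lemma to that inverse, and estimate a sum over the selected indices. In [1] the last stage also involves the singular values of each cluster and the harmonic–arithmetic mean inequality. Passing to $\widetilde A_t$ replaces these three stages with a row-by-row comparison and the definition of the spectral norm.

The coarser factor $1-\sigma_{\min}^2(A)/(\delta p)$ is the classical rate of greedy single-coordinate descent (see [3]), and no novelty is claimed for it. We have not seen the text of [9] and make no comparison with its estimates.

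Section 2 fixes the notation, and Section 3 recalls the method. Section 4 contains the convergence proof and the general counterexample. Section 5 gives exact examples, and Section 6 concludes.

## 2. Preliminary knowledge

We write $A_{(j)}$ for the $j$th column of $A$, and $A_J$ for the submatrix formed by the columns with indices in $J$. Thus $A_J=AI_J$, where $I_J$ consists of the corresponding columns of the identity matrix. The all-ones vector in $\mathbb R^s$ is $\mathbf 1_s$, and $\mathbf e_j$ is the $j$th standard basis vector. The Frobenius inner product is $\langle M,N\rangle=\operatorname{tr}(M^TN)$.

For a matrix $M$ of full column rank,

$$\sigma_{\min}(M)=\min_{\|\mathbf x\|_2=1}\|M\mathbf x\|_2>0 .$$

In particular $\gamma>0$, in agreement with [1, Remark 2]. We abbreviate

$$\sigma=\sigma_{\min}(A),\qquad \kappa=\|A\|_2/\sigma,\qquad m=\max_{1\le i\le k}|S_i|.$$

The definitions of $\sigma$ and of the spectral norm, applied column by column, give

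$$\sigma\|E\|_F\le\|AE\|_F,\qquad \|M^TN\|_F\le\|M\|_2\|N\|_F \tag{2.1}$$

for all matrices $E,M,N$ of compatible sizes.

## 3. The k-means clustering-based CD method for the LS problem (1.2)

The following is the iteration of [1, Algorithm 3], without its stopping test.

> **Algorithm 1:** The MCCD(k) method
>
> Step 1: Take $A$, $B$, an initial matrix $X^{(0)}$ and an integer $1\le k\le p$.
>
> Step 2: Partition $\{1,\dots,p\}$ into nonempty sets $S_1,\dots,S_k$ by k-means clustering of the columns of $A$ with the cosine distance.
>
> Step 3: For $t=0,1,2,\dots$, choose in each $S_i$ an index $j_i$ maximizing $\|A_{(j)}^T(B-AX^{(t)})\|_2$. Put $S=\{j_1,\dots,j_k\}$ and
> $$X^{(t+1)}=X^{(t)}+I_S(A_S^TA_S)^{-1}A_S^T(B-AX^{(t)}).$$

Two comments are in order.

- Ties in Step 3 are resolved in [1] by taking the smallest index, and our examples follow this rule. The results of Section 4 hold for any tie-breaking rule and any partition into nonempty sets.

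- For the analysis only, we define $\widetilde A_t\in\mathbb R^{n\times p}$ by
$$(\widetilde A_t)_{(j)}=A_{(j_i)}\qquad\text{for } j\in S_i,$$
where $j_1,\dots,j_k$ are the indices chosen at step $t$.

## 4. Convergence analysis

We first prove the corrected theorem.

**Theorem 4.1.** *Let $A$ have full column rank. For every $B$, every $X^{(0)}$ and every partition into nonempty clusters, the iterates of Algorithm 1 satisfy*

$$\|A(X^{(t+1)}-X^*)\|_F^2\le\Big(1-\frac{\sigma^2}{\|\widetilde A_t\|_2^2}\Big)\|A(X^{(t)}-X^*)\|_F^2\le\Big(1-\frac{\sigma^2}{\delta p}\Big)\|A(X^{(t)}-X^*)\|_F^2. \tag{4.1}$$

*In particular, $X^{(t)}$ converges to $X^*$.*

*Proof.* Put $E=X^*-X^{(t)}$ and $R=AE$, and let $P=A_S(A_S^TA_S)^{-1}A_S^T$ be the orthogonal projector onto the range of $A_S$. The normal equation gives $A^T(B-AX^{(t)})=A^TR$. Hence $A(X^*-X^{(t+1)})=R-PR$, and

$$\|A(X^{(t+1)}-X^*)\|_F^2=\|R\|_F^2-\|PR\|_F^2. \tag{4.2}$$

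By the greedy choice, each row of $A^TR$ has norm at most that of the corresponding row of $\widetilde A_t^TR$. Also $P\widetilde A_t=\widetilde A_t$, since every column of $\widetilde A_t$ is a column of $A_S$. The Cauchy–Schwarz inequality and (2.1) now give

$$\|R\|_F^2=\langle E,A^TR\rangle\le\|E\|_F\|\widetilde A_t^TR\|_F=\|E\|_F\|\widetilde A_t^TPR\|_F\le\frac{\|R\|_F}{\sigma}\,\|\widetilde A_t\|_2\|PR\|_F .$$

Thus $\|PR\|_F\ge\sigma\|R\|_F/\|\widetilde A_t\|_2$, and (4.2) yields the first inequality in (4.1). The second follows from $\|\widetilde A_t\|_2^2\le\|\widetilde A_t\|_F^2\le\delta p$. Consequently $A(X^{(t)}-X^*)\to0$ geometrically, and $X^{(t)}\to X^*$ by (2.1). □

The cluster sizes enter through another bound on $\|\widetilde A_t\|_2$.

**Corollary 4.1.** *In the setting of Theorem 4.1, with $S$ the set selected at step $t$,*

$$\|A(X^{(t+1)}-X^*)\|_F^2\le\Big(1-\frac{\sigma^2}{m\|A_S\|_2^2}\Big)\|A(X^{(t)}-X^*)\|_F^2\le\Big(1-\frac1{m\kappa^2}\Big)\|A(X^{(t)}-X^*)\|_F^2. \tag{4.3}$$

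*Proof.* Each column of $A_S$ occurs at most $m$ times in $\widetilde A_t$. Hence $\|\widetilde A_t^T\mathbf x\|_2^2\le m\|A_S^T\mathbf x\|_2^2\le m\|A^T\mathbf x\|_2^2$ for all $\mathbf x$. It follows that $\|\widetilde A_t\|_2^2\le m\|A_S\|_2^2\le m\|A\|_2^2$, and (4.1) applies. □

**Remark 1.** The factor stated in [1, Corollary 4.1] is $1-k^2/(\kappa^2p^2)$. By (4.3), it is valid whenever $m\le p^2/k^2$. For clusters of equal size, (4.3) improves it to $1-k/(\kappa^2p)$. Example 2 shows that the published factor can fail whenever $m>p^2/k^2$. The quantity $\|A_S\|_2^2$, maximized over all choices of one column per cluster, is the block spectral radius used in [6].

We next recover (1.3) in some special cases.

**Corollary 4.2.** *In the setting of Theorem 4.1, inequality (1.3) holds in each of the following cases:*

*(a) $k=1$;*

*(b) $k=p$;*

*(c) all clusters have size $p/k$, and $A_{S_i}^TA_{S_l}=O$ for $i\ne l$.*

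*Proof.* In case (a), $\gamma=\sigma^2$, so (4.1) gives (1.3). In case (b), all columns are selected, so $X^{(t+1)}=X^*$. The right-hand side of (1.3) is nonnegative because $\gamma\le\delta$.

In case (c), $A^TA$ is block diagonal after a permutation of the indices, so $\sigma^2=\gamma$. The columns of $A_S$ are orthogonal, so $\|A_S\|_2^2\le\delta$. Now use (4.3) with $m=p/k$. □

For every other value of $k$, the hypotheses of [1] do not imply (1.3), or even a version weakened by a constant.

**Theorem 4.2.** *Let $1<k<p$ and $0<c\le1$. Put $\varepsilon=\sqrt c/p$, and take $n=p$, $q=1$,*

$$A=I-\frac{1-\varepsilon}{p}\mathbf 1_p\mathbf 1_p^T,\qquad B=\mathbf 1_p,\qquad X^{(0)}=O.$$

*Then $A$ is nonsingular. For every partition into $k$ nonempty clusters and every tie-breaking rule,*

$$\|A(X^{(1)}-X^*)\|_F^2>\Big(1-c\,\frac{\gamma k}{\delta p}\Big)\|A(X^{(0)}-X^*)\|_F^2 .$$

*In particular, the choice $c=1$ contradicts (1.3).*

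*Proof.* The matrix $A$ is symmetric. It multiplies $\mathbf 1_p$ by $\varepsilon$ and fixes every vector orthogonal to $\mathbf 1_p$, so it is nonsingular. Any $s$ of its columns have the Gram matrix

$$I_s-\frac{1-\varepsilon^2}{p}\mathbf 1_s\mathbf 1_s^T .$$

The smallest eigenvalue of this matrix is $\lambda_s=1-s(1-\varepsilon^2)/p$, with eigenvector $\mathbf 1_s$. Note that $\lambda_s>1/p$ for $s\le p-1$.

Since $k>1$, every cluster has at most $p-1$ elements, so $\gamma>1/p$. Also $\delta=\lambda_1<1$. Therefore

$$c\,\frac{\gamma k}{\delta p}>\frac{ck}{p^2}=k\varepsilon^2. \tag{4.4}$$

At $t=0$ we have $R=AX^*=\mathbf 1_p$, and $A_S^TR=\varepsilon\mathbf 1_k$ for every choice of $S$. Since $k\le p-1$,

$$\frac{\|PR\|_F^2}{\|R\|_F^2}=\frac{\varepsilon^2\,\mathbf 1_k^T(A_S^TA_S)^{-1}\mathbf 1_k}{p}=\frac{k\varepsilon^2}{p\lambda_k}<k\varepsilon^2. \tag{4.5}$$

The assertion follows from (4.2), (4.4) and (4.5). □

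**Remark 2.** On this matrix, k-means does return $k$ nonempty clusters. The $k$ columns chosen as initial centers are assigned to their own clusters. After the first assignment, each column has positive inner product with its own centroid and negative inner product with every other centroid, so no column moves again. Theorem 4.2 therefore covers every run of the clustering step.

**Remark 3.** The error in [1] is the last inequality of its display (4.5), which uses

$$\|A_{S_i}^TR\|_F\ge\sigma_{\min}(A_{S_i})\|R\|_F$$

for each cluster. This estimate is valid when the columns of $R$ lie in the range of $A_{S_i}$, but they are only known to lie in the range of $A$. In Example 1, the left-hand side vanishes for one cluster although $R\ne O$.

## 5. Examples

All computations in this section are exact. We take $q=1$ and $X^{(0)}=O$, and write $R_t=A(X^*-X^{(t)})$. The first example shows that the failure of (1.3) is not confined to the initial step.

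**Example 1.** *Let $k=2$ and*

$$A=\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\\1\end{pmatrix}.$$

Here $X^*=B$. By symmetry we may take $S_1=\{1,2\}$ and $S_2=\{3\}$. Since $A^TA=16I-5\,\mathbf 1_3\mathbf 1_3^T$, we have $\gamma=6$ and $\delta=11$. The factor in (1.3) is therefore $7/11$.

Put $\mathbf u=(1,2,1)^T$ and $\mathbf v=(2,1,1)^T$, so that $A^T\mathbf u=4\mathbf e_2$ and $A^T\mathbf v=4\mathbf e_1$. The first step selects $S=\{1,3\}$ and gives $X^{(1)}=(\frac16,0,\frac16)^T$ and $R_1=\frac23\mathbf u$.

If $R_t$ is a nonzero multiple of $\mathbf u$, the method selects $\{2,3\}$, and $R_{t+1}$ is the orthogonal projection of $R_t$ onto the line spanned by $\mathbf v$. If $R_t$ is a nonzero multiple of $\mathbf v$, it selects $\{1,3\}$ and projects onto the line spanned by $\mathbf u$. The cosine of the angle between $\mathbf u$ and $\mathbf v$ is $5/6$. Hence

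$$\frac{\|R_1\|_2^2}{\|R_0\|_2^2}=\frac89>\frac7{11},\qquad \frac{\|R_{t+1}\|_2^2}{\|R_t\|_2^2}=\frac{25}{36}>\frac7{11}\quad(t\ge1).$$

Thus (1.3) fails at every step. Moreover, $A_{S_2}^TR_t=0$ for all $t\ge1$, as announced in Remark 3.

The next example shows that the corrected factor is attained.

**Example 2.** *Let $A$ be the $p\times p$ identity matrix, take any partition into $k$ nonempty clusters, and let $B$ be the indicator vector of a largest cluster.*

Every such partition is a fixed point of k-means. We have $\sigma=\kappa=\gamma=\delta=1$ and $\|\widetilde A_0\|_2^2=m$. The first step removes exactly one of the $m$ nonzero entries of $R_0=B$, so

$$\|R_1\|_2^2=\Big(1-\frac1m\Big)\|R_0\|_2^2 .$$

Equality holds in the first inequality of (4.1) and throughout (4.3).

Inequality (1.3) fails here whenever $m>p/k$, so equal sizes cannot be dropped from Corollary 4.2(c). Orthogonality cannot be dropped either, by Theorem 4.2 with $k$ dividing $p$. The factor of [1, Corollary 4.1] fails whenever $m>p^2/k^2$. This happens, for instance, for every partition with $p=4$ and $k=3$.

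The last example shows that replacing $\gamma$ by $\sigma^2$ does not repair (1.3), even for clusters of equal size.

**Example 3.** *Let $p=2k$, $S_i=\{2i-1,2i\}$ and $\beta\ge0$, and take*

$$A=(I+\beta\,\mathbf 1_p\mathbf 1_p^T)^{1/2},\qquad B=(1,-1,\dots,1,-1)^T .$$

All centroids have the same norm. Each column has inner product $\beta+\frac12$ with its own centroid and $\beta$ with the others, so this partition is a fixed point of k-means. We have $\sigma^2=\gamma=1$ and $\delta=1+\beta$.

Since $B$ is orthogonal to $\mathbf 1_p$, we get $A^TR_0=AB=B$, and the first step selects the odd indices. Then $A_S^TR_0=\mathbf 1_k$ and $A_S^TA_S=I+\beta\mathbf 1_k\mathbf 1_k^T$. By (4.2),

$$1-\frac{\|R_1\|_2^2}{\|R_0\|_2^2}=\frac1{2(1+\beta k)}=\frac{k(1+\beta)}{1+\beta k}\cdot\frac{\sigma^2}{\delta p}.$$

The coefficient $k(1+\beta)/(1+\beta k)$ tends to $1$ as $\beta\to\infty$. Hence, for each $k$ and $p=2k$, the term $\sigma^2/(\delta p)$ in (4.1) cannot be multiplied by any constant larger than $1$.

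## 6. Conclusions

For $A$ of full column rank, the MCCD(k) method converges linearly to the least-squares solution from every initial matrix and for every partition into nonempty clusters. This follows from one comparison between $A$ and the matrix $\widetilde A_t$ of selected columns, which gives the attainable factor $1-\sigma_{\min}^2(A)/\|\widetilde A_t\|_2^2$. The factor $1-\gamma k/(\delta p)$ stated in [1] is valid for all such problems if and only if $k=1$ or $k=p$. For intermediate $k$ it requires further hypotheses, such as mutually orthogonal clusters of equal size.
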